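\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\RP}{\textsf{RP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{COSPARSE PROJECTION FOR ORTHOGONAL OPERATORS:\\ WHEN CAN THRESHOLDING BE BEATEN?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $\ell_p$-norm projection onto the set of $k$-cosparse vectors for an \emph{orthogonal} $n\times n$ matrix $\Omega$. Hard thresholding is exact for $p=2$ and is within a factor $n^{\abs{1/2-1/p}}$ of optimal in general. We show that improving this exponent is \NP-hard for every $p\neq2$. If all entries of $\Omega$ are of order $n^{-1/2}$, as for Fourier and Hadamard matrices, the two sides of $p=2$ behave differently. For $2<p<\infty$, we give a polynomial-time constant-factor approximation that uses no more than $k$ coefficients, and its dependence on the largest entry of $\Omega$ is optimal. For $p<2$, the exponent of thresholding remains optimal unless $\NP=\RP$. For $1<p<\infty$, $p\neq 2$, the exact problem is \NP-hard even for the Walsh--Hadamard matrix.
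\end{abstract}

\section{Introduction}

The cosparse analysis model \cite{NDEG13} describes a signal $z$ by requiring that $\Omega z$ has few nonzero entries, where $\Omega$ is a given operator. Greedy recovery methods for this model \cite{GNEGD14} repeatedly project onto the set of such signals. With the error measured in the $\ell_p$-norm (a quasi-norm for $p<1$), this means solving
\begin{equation}\label{prob}
\sigma_p:=\min_{z\in\R^n}\{\,\norm{\omega-z}_p \,:\, \norm{\Omega z}_0\le k\,\}.\tag{$k$-CoSP$_p$}
\end{equation}
Tillmann, Gribonval and Pfetsch \cite{TGP14} proved that this problem is strongly \NP-hard for integers $p>1$ and for $p=\infty$. They asked about its approximability and about the range $0<p\le1$.

Their conclusions list unitary $\Omega$ as an easy case, solved for every $p$ by hard thresholding, i.e., by keeping the $k$ entries of $\Omega\omega$ of largest magnitude. This side remark is correct if $p=2$ or $\Omega=I$, but not in general. Let $\Omega$ be the $4\times4$ Walsh--Hadamard matrix, $\omega=(1,1,1,0)^\top$ and $k=1$. Thresholding returns $\frac34\one$, whereas $3\abs{1-s}^p+\abs{s}^p$ is stationary at $s=\frac34$ only if $p=2$.

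This raises the question we study: \emph{for orthogonal $\Omega$ and $p\ne2$, can an efficient algorithm do substantially better than thresholding?} Here \eqref{prob} is the problem of best $k$-term approximation in an orthonormal basis. Since thresholding is optimal in $\ell_2$, comparing $\ell_p$ with $\ell_2$ shows that its error is at most
\begin{equation}\label{eq:thr}
n^{\abs{1/2-1/p}}\,\sigma_p .
\end{equation}
The answer depends on the sign of $p-2$ and on the \emph{coherence} with the standard basis,
\[
\mu(\Omega):=\sqrt n\,\max_{i,j}\abs{\Omega_{ij}}\in[1,\sqrt n].
\]
Hadamard matrices have $\mu=1$, and the real Fourier and cosine transforms have $\mu\le\sqrt2$.

The closest earlier work concerns particular algorithms and bases. For the trigonometric system in $L^p$, Temlyakov showed that thresholding loses a factor of exact order $k^{\abs{1/2-1/p}}$ \cite{T98}. He also showed that for $2\le p<\infty$ the weak Chebyshev greedy algorithm attains a constant factor if it may use $O(k\log k)$ terms \cite{T14}; see also \cite{DGHKT21}. Guha and Harb \cite{GH08} gave approximation algorithms for compactly supported wavelets, including an approximation scheme for the Haar basis. Hardness results for sparse least squares, from \cite{N95} to \cite{C17,LMW26}, need non-orthogonal dictionaries. We are not aware of earlier hardness results for orthonormal bases, or of a polynomial-time constant-factor guarantee with only $k$ terms for the Fourier or Hadamard basis.

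The main contribution of this note is to determine the best factor achievable in polynomial time. For $2<p<\infty$, it is of order $\mu^{1-2/p}$. For $0<p<2$, it is essentially \eqref{eq:thr}, even when $\mu$ is arbitrarily close to~$1$.

\section{Complexity of Orthogonal Cosparse Projection Problems}

Throughout, $\Omega\in\Q^{n\times n}$ is orthogonal, $\omega\in\Q^n$, $1\le k<n$, and $p$ is a fixed positive rational number or $\infty$. To \emph{approximate \eqref{prob} within a factor $\alpha$} is to find $z$ with $\norm{\Omega z}_0\le k$ and $\norm{\omega-z}_p\le\alpha\sigma_p$. For $n$ a power of $4$, $H_n$ denotes the orthogonal Walsh--Hadamard matrix, the Kronecker power of $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. It is rational and symmetric. This section is devoted to the following three results.

\begin{theorem}\label{thm:large}
Let $2<p\le\infty$.
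\begin{enumerate}
\item[(a)] A deterministic polynomial-time algorithm approximates \eqref{prob} within the factor
\[
1+7\sqrt{p-1}\;\mu(\Omega)^{1-2/p}
\]
if $p<\infty$, and within $O(\mu(\Omega)\sqrt{\log n})$ if $p=\infty$.
\item[(b)] There is an absolute constant $c>0$ with the following property. Let $\mu_0\ge6$ be a constant, or let $\mu_0=n^{\beta}$ with fixed $0<\beta<1/2$. For matrices with $\mu(\Omega)\le\mu_0$, it is \NP-hard to approximate \eqref{prob} within the factor $c\,\mu_0^{1-2/p}$, whenever this factor is at least $1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:small}
Let $0<p<2$ and $\varepsilon,\eta>0$. Unless $\NP=\RP$, no polynomial-time algorithm approximates \eqref{prob} within the factor $n^{1/p-1/2-\varepsilon}$, even if every entry of $\sqrt n\,\Omega$ differs from the corresponding entry $\pm1$ of $\sqrt n\,H_n$ by at most $\eta$.
\end{theorem}

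\begin{theorem}\label{thm:walsh}
Let $1<p<\infty$, $p\neq2$. Then \eqref{prob} is strongly \NP-hard even for $\Omega=H_n$.
\end{theorem}

We comment on the statements before turning to the proofs.

\begin{remark}
For each fixed finite $p>2$, the two parts of Theorem~\ref{thm:large} match up to a constant factor. For $\Omega=H_n$, part~(a) gives the factor $1+7\sqrt{p-1}$, and Theorem~\ref{thm:walsh} excludes an exact algorithm unless $\textsf{P}=\NP$. The error analysis in part~(a) does not use rationality, so it also applies to Fourier and cosine matrices, up to the error incurred by rounding their entries.
\end{remark}

\begin{remark}
Appending a zero row to $\Omega$ does not change \eqref{prob}. Hence our hardness results also hold in the setting of \cite{TGP14}, where $\Omega$ has more rows than columns.
\end{remark}

We need some preliminaries. The columns of $\sqrt n\,H_n$ are the characters of $\mathbb F_2^{\log_2n}$. We multiply vectors entrywise and write $\E$ for the mean of the entries. The first lemma collects standard facts on mutually unbiased bases, $\Lambda(4)$-sets \cite{R60} and Kashin representations \cite{LV10}.

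\begin{lemma}\label{lem:walsh}
Let $n$ be a power of $4$ and $M\le\sqrt n$.
\begin{enumerate}
\item[(i)] There is an explicit orthogonal matrix $K_n$ such that all entries of $K_n$ and of $H_nK_n$ are $\pm n^{-1/2}$.
\item[(ii)] One can find distinct characters $\chi_1,\dots,\chi_M$ in time polynomial in $n$ such that $\E\,\chi_a\chi_b\chi_c\chi_d=0$ unless $a,b,c,d$ coincide in pairs.
\item[(iii)] Let $V=n^{-1/2}(\chi_1,\dots,\chi_M)$. For every $v\in\R^M$ there is $g\in\R^n$ with $V^\top g=v$ and $\norm g_\infty\le\sqrt{3/n}\,\norm v_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take Kronecker powers of $K_4=\frac12\one\one^\top-I$. For (ii), index the characters by pairs of elements of the field of order $\sqrt n$, and choose $M$ pairs of the form $(a,a^3)$. If $a\ne b$, then $a+b$ and $a^3+b^3$ determine $ab$, and hence $\{a,b\}$.

For (iii), note that $u=Vx$ satisfies $\E u^4\le3(\E u^2)^2$ by (ii). H\"older's inequality then gives $\norm u_1\ge\sqrt{n/3}\,\norm x_2$. So the functional $Vx\mapsto v^\top x$ has norm at most $\sqrt{3/n}\,\norm v_2$ with respect to $\ell_1$, and $g$ is a Hahn--Banach extension of it.
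\end{proof}

The second lemma is Maurey's sparsification argument \cite{P81}, in a greedy form like that of \cite{DGDS97}. Let $\psi_i$ be the $i$-th column of $\Omega^\top$, and put $R:=\max_i\norm{\psi_i}_p$.

\begin{lemma}\label{lem:maurey}
Let $2\le p<\infty$, $u\in\R^n$ and $t\ge1$. With $t$ greedy steps one finds $u'$ such that $\norm{u'}_0\le t$ and
$\norm{\Omega^\top(u-u')}_p\le2R\sqrt{(p-1)/t}\,\norm u_1$.
\end{lemma}

\begin{proof}
The vector $g=\Omega^\top u$ is a convex combination of the vectors $a_i=\operatorname{sign}(u_i)\norm u_1\psi_i$. By H\"older's inequality, the second derivative of $\norm\cdot_p^2$ in a direction $h$ is at most $2(p-1)\norm h_p^2$. Therefore
\[
\norm{v+h}_p^2\le\norm v_p^2+\langle\nabla\norm{\cdot}_p^2(v),h\rangle+(p-1)\norm h_p^2 .
\]
Averaging over $h=a_i-g$ removes the linear term. So for every $v$, some $i$ satisfies $\norm{v+a_i-g}_p^2\le\norm v_p^2+4(p-1)R^2\norm u_1^2$. Start from $v=0$, make $t$ such steps, and let $\Omega^\top u'$ be the average of the chosen $a_i$.
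\end{proof}

Keeping the large coefficients and sparsifying an $\ell_1$-bounded remainder is a familiar technique \cite{DT95}, as is combining $\ell_1$-relaxation with sparsification \cite{SSZ10}. The new point in the next proof is that, for every individual $\omega$, the budget $k$ can be split between the two tasks so that no additional term is needed.

\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:large}(a)]
Let $p<\infty$ and $y=\Omega\omega$, with the rows ordered so that $\abs{y_1}\ge\dots\ge\abs{y_n}$. Put $T_t=\{1,\dots,k-t\}$. The algorithm forms one candidate for each $t=0,\dots,k$ and returns the best.
\begin{enumerate}
\item For $t=0$, minimize $\norm{\omega-\Omega^\top x}_p$ over all $x$ supported on $T_0$.
\item For $t\ge1$, minimize the convex function
\[
F_t(x)=\norm{\omega-\Omega^\top x}_p+2R\sqrt{\frac{p-1}{t}}\sum_{i\notin T_t}\abs{x_i}.
\]
Keep the entries of the minimizer on $T_t$, and replace the remaining part by $t$ terms using Lemma~\ref{lem:maurey}.
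\end{enumerate}
Every candidate has at most $k$ nonzero coefficients. For $t\ge1$, its error is at most $\min F_t$.

Let $\Omega^\top x^*$ be an optimal solution, with $x^*$ supported in a set $S$ of size $k$, and put $\rho=n^{1/2-1/p}\sigma_p$. Orthogonality and the bound $\norm{\psi_i}_p\le\norm{\psi_i}_2^{2/p}\norm{\psi_i}_\infty^{1-2/p}$ give
\begin{equation}\label{eq:rho}
\norm{y-x^*}_2\le\rho\qquad\text{and}\qquad R\rho\le\mu(\Omega)^{1-2/p}\sigma_p .
\end{equation}
Let $t\in\{0,\dots,k\}$ be maximal such that $t\,y_{k-t+1}^2\le\rho^2$, and let $j=\abs{T_t\setminus S}$. We claim that $j\le t$. This is trivial for $t=k$. For $t<k$, maximality gives $y_i^2\ge y_{k-t}^2>\rho^2/(t+1)$ for all $i\in T_t$. Since $\sum_{i\notin S}y_i^2\le\rho^2$ by \eqref{eq:rho}, it follows that $j<t+1$.

If $t=0$, then $S=T_0$ and the first candidate is optimal. Otherwise, $\abs{S\setminus T_t}=t+j\le2t$, and $\abs{y_i}\le\rho/\sqrt t$ for $i\notin T_t$. Hence
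\[
\sum_{i\notin T_t}\abs{x_i^*}\le\sum_{i\in S\setminus T_t}\bigl(\abs{y_i}+\abs{x^*_i-y_i}\bigr)\le(2+\sqrt2)\sqrt t\,\rho .
\]
Together with \eqref{eq:rho}, this yields
\[
\min F_t\le F_t(x^*)\le\bigl(1+(4+2\sqrt2)\sqrt{p-1}\,\mu(\Omega)^{1-2/p}\bigr)\sigma_p .
\]

It remains to discuss precision. If $y_{k+1}=0$, we return $\omega$. Otherwise $\sigma_p\ge n^{-1/2}\abs{y_{k+1}}$, a lower bound of polynomial encoding length. We may restrict the convex programs to the ball $\norm{x-y}_2\le\sqrt n\,\norm\omega_2$, which contains $x^*$, and solve them by the ellipsoid method \cite{GLS88}. Polynomially many bits of accuracy, here and in the evaluation of norms, suffice because $4+2\sqrt2<7$.

For $p=\infty$, run the algorithm with the exponent $p'=\max\{2,\lceil\log_2n\rceil\}$, and use $\norm v_\infty\le\norm v_{p'}\le2\norm v_\infty$.
\end{proof}

\begin{remark}
Using $Kt$ instead of $t$ terms in Step~2, with the penalty adjusted accordingly, gives at most $Kk$ coefficients and error at most $\bigl(1+7\sqrt{(p-1)/K}\,\mu(\Omega)^{1-2/p}\bigr)\sigma_p$. For bounded coherence and finite $p$, the factor $1+\varepsilon$ is therefore attainable with $O(k/\varepsilon^2)$ terms.
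\end{remark}

For the matching lower bound, we rely on the following result.

\begin{theorem}[Petrank \cite{Pe94}]\label{thm:petrank}
There are constants $\delta\in(0,1)$ and $\Delta\in\mathbb N$ for which the following holds. Given $M$ triples from a set of $3q$ elements, with each element in at most $\Delta$ triples, it is \NP-hard to distinguish instances with $q$ pairwise disjoint triples (positive) from instances with at most $(1-\delta)q$ pairwise disjoint triples (negative).
\end{theorem}

We may assume $q\le M\le\Delta q$. Let $B\in\{0,1\}^{3q\times M}$ be the incidence matrix. In a negative instance, among any $q$ triples listed in order, at least $\delta q$ meet an earlier one. So at least $\delta q$ elements remain uncovered, and
\begin{equation}\label{eq:cover}
\norm{\one-Bx}_2^2\ge\delta q\qquad\text{whenever }\norm x_0\le q .
\end{equation}
This is a gap version of the reduction in \cite{N95}. The next lemma places it inside an orthogonal matrix.

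\begin{lemma}\label{lem:embed}
Let $N\ge9\Delta^2q^2$ be a power of $4$, and let $c_0=\sqrt\delta/(6\Delta)$. In time polynomial in $N$, one can construct a rational orthogonal matrix $\Omega_0$ acting on vectors $z=(z_1,z_2)\in\R^M\times\R^N$, and a vector $\omega_2\in\Q^N$, with these properties.
\begin{enumerate}
\item[(i)] In each row of $\Omega_0$, the first $M$ entries have $\ell_1$-norm at most $4$, and the others have magnitude at most $3/\sqrt N$.
\item[(ii)] For a positive instance, some $z$ with $\norm{\Omega_0z}_0\le q$ has $z_2=\omega_2$ and $\norm{z_1}_2\le\sqrt q$.
\item[(iii)] For a negative instance and every $z$ with $\norm{\Omega_0z}_0\le q$, the vector $e=\omega_2-z_2$ satisfies $\norm e_2\ge c_0\sqrt q$ and $\norm e_\infty\le6\sqrt{q/N}\,\norm e_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $C=B/(3\Delta)$, $D=(I+C^\top C)^{-1}$ and $D'=(I+CC^\top)^{-1}$, so that $CD=D'C$. Let $U$ consist of $3q$ columns of $K_N$. The reflection that fixes the subspace $\{(x,UCx):x\in\R^M\}$ and negates its orthogonal complement is
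\[
Q=\begin{pmatrix}2D-I&2DC^\top U^\top\\2UCD&2UCDC^\top U^\top-I\end{pmatrix}.
\]
Define $\Omega_0=\operatorname{diag}(I,H_N)\,Q$ and $\omega_2=\frac2{3\Delta}UD'\one$.

The largest $\ell_1$-norm of a row is at most $1/3$ for $C$ and at most $1$ for $C^\top$. By the Neumann series, it is at most $3/2$ for $D$. For $H_NU$ it equals $3q/\sqrt N\le1$. Since the entries of $U$ and $H_N$ are $\pm N^{-1/2}$, submultiplicativity gives (i).

If $\Omega_0z=(x,d)$, then $z=Q(x,w)$ with $w=H_Nd$, and
\begin{equation}\label{eq:e}
e=\omega_2-z_2=w+U\Bigl(\tfrac2{3\Delta}D'(\one-Bx)-2CDC^\top U^\top w\Bigr).
\end{equation}
For (ii), let $x$ be the indicator vector of an exact cover and $d=0$. Then $e=0$ and $\norm z_2=\sqrt q$.

For (iii), both $x$ and $d$ have at most $q$ nonzero entries. Thus
\[
\norm{U^\top w}_2^2=\norm{(H_NU)^\top d}_2^2\le\frac{3q^2}N\norm d_2^2\le\frac13\norm w_2^2 .
\]
By \eqref{eq:e}, $e$ and $w$ have the same component orthogonal to the range of $U$. It follows that $\norm w_2^2\le\frac32\norm e_2^2$ and $\norm{U^\top w}_2\le\norm e_2$. Moreover,
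\[
U^\top e=\tfrac2{3\Delta}D'(\one-Bx)+(I-2CDC^\top)U^\top w .
\]
The eigenvalues of $D'$ are at least $1/2$, and those of $CDC^\top$ lie in $[0,1]$. Hence $\norm{\one-Bx}_2/(3\Delta)\le2\norm e_2$, and \eqref{eq:cover} gives the first bound. Finally, $\norm w_\infty\le\sqrt{q/N}\,\norm w_2$. As $e-w$ lies in the range of $U$, we also have $\norm{e-w}_\infty\le\sqrt{3q/N}\,(\norm e_2+\norm w_2)$. These two estimates give the second bound.
\end{proof}

\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:large}(b)]
Apply Lemma~\ref{lem:embed} with the smallest admissible $N$. Let $\nu\ge1$ be a power of $2$, to be fixed below, and put $N'=\nu^2N$ and $n=N'+N$. Let $V$ be the $N'\times M$ submatrix of $H_{N'}$ from Lemma~\ref{lem:walsh}(iii), and let $V'$ consist of the other columns. For $z=(z_1,z_2)\in\R^{N'}\times\R^N$, define
\[
\Omega z=\bigl(\Omega_0(V^\top z_1,z_2),\;V'^\top z_1\bigr),\qquad
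\omega=(N'V'\one,\;\omega_2),\qquad k=q+N'-M .
\]
The matrix $\Omega$ is orthogonal. By Lemma~\ref{lem:embed}(i), its entries have magnitude at most $4/\sqrt N$, so $\mu(\Omega)\le4\sqrt{1+\nu^2}\le6\nu$.
\begin{enumerate}
\item Suppose the instance is positive, and let $(v,\omega_2)$ be the vector from Lemma~\ref{lem:embed}(ii). Choose $g$ with $V^\top g=v$ and $\norm g_\infty\le\sqrt{3q/N'}$. Then $z=\omega+(g,0)$ is feasible, so $\sigma_p\le\sqrt{3q}\,(N')^{1/p-1/2}$.
\item Suppose the instance is negative, and let $z$ be feasible. If some entry of $V'^\top z_1$ vanishes, then $\omega-z$ has inner product $N'$ with a vector of $\ell_1$-norm $\sqrt{N'}$, so $\norm{\omega-z}_p\ge\sqrt{N'}\ge\sqrt q$. Otherwise $\norm{\Omega_0(V^\top z_1,z_2)}_0\le q$, and Lemma~\ref{lem:embed}(iii) applies. In both cases, $\norm{\omega-z}_p\ge c_0\sqrt q\,N^{1/p-1/2}$.
\end{enumerate}
The ratio of the two bounds is $(c_0/\sqrt3)\,\nu^{1-2/p}$. Let $\nu$ be the largest power of $2$ with $6\nu\le\mu_0$. If $\mu_0=n^\beta$, this condition reads $6\nu\le(N(1+\nu^2))^\beta$; for large $N$ such a $\nu$ exists, and it is polynomial in $N$ because $\beta<1/2$. In either case $\nu>\mu_0/12$, so the claim holds with $c=c_0/24$.
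\end{proof}

Without a restriction on the coherence, the same lemma covers every $p\neq2$.

\begin{corollary}\label{cor}
Let $0<p\le\infty$, $p\ne2$, and $0<\varepsilon<\abs{1/2-1/p}$. For orthogonal $\Omega$, it is \NP-hard to approximate \eqref{prob} within the factor $n^{\abs{1/2-1/p}-\varepsilon}$.
\end{corollary}

\begin{proof}
For $p>2$, apply Theorem~\ref{thm:large}(b) with $\beta$ close to $1/2$. For $p<2$, put $\gamma=1/p-1/2$ and take $\Omega=\Omega_0$, $\omega=(0,\omega_2)$ and $k=q$. A positive instance has $\sigma_p\le M^\gamma\sqrt q$. For a negative instance, Lemma~\ref{lem:embed}(iii) and $\norm e_2^2\le\norm e_\infty^{2-p}\norm e_p^p$ give $\sigma_p\ge(N/(36q))^\gamma c_0\sqrt q$. If $N$ is chosen of the order of a sufficiently high fixed power of $q$, the ratio exceeds $(M+N)^{\gamma-\varepsilon}$ for large $q$.
\end{proof}

The matrix $\Omega_0$ has large entries, so Theorem~\ref{thm:small} requires another construction. We encode a maximum feasible subsystem problem (cf.~\cite{AK95}) in a low-rank perturbation of $H_n$. Its equations are assigned to the rows at random, so that no sparse combination of characters can exploit the assignment. This is in the spirit of the uncertainty principles for random sets of frequencies in \cite{CRT06}.

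\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:small}]
We reduce from \textsc{One-in-Three 3SAT} without negations, which is \NP-complete \cite[LO4]{GJ79}. Given a formula in $m$ variables, form the system $Ax=b$ consisting of the equations $x_j=0$ and $x_j=1$ for each variable, and $(x_i+x_j+x_l)/3=1/3$ for each clause. By repeating clauses, we may assume that the number $M$ of equations is a large power of $4$. Note that $A\one=\one$.

A satisfying assignment violates exactly $m$ equations. If there is no satisfying assignment, then
\begin{equation}\label{eq:robust}
\text{for all }x\in\R^m,\text{ at least }m+1\text{ entries of }\abs{Ax-b}\text{ exceed }1/8.
\end{equation}
Indeed, each variable accounts for at least one such entry. If there were no further one, rounding $x$ would give a satisfying assignment.

\emph{Construction.} Let $L$ be the smallest power of $4$ with $L\ge\max\{4,16M/\eta^2\}$. For an integer constant $C\ge6$, put $N=M^C$, $T=N/M$ and $n=LN$. Write $H=H_n=H_L\otimes H_N$.

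Call a map $\tau:[N]\to[M]$ \emph{balanced} if it takes each value $T$ times. For such a map, let $E_\tau\in\Q^{N\times M}$ have the entry $T^{-1/2}$ in the positions $(\alpha,\tau(\alpha))$ and zeros elsewhere. Choose a balanced $\tau$ uniformly at random. With $\beta,\beta'$ two different columns of $K_L$, put
\[
E=\beta\otimes E_\tau,\qquad F=\beta'\otimes I_M\otimes T^{-1/2}\one_T .
\]
Then $E^\top E=F^\top F=I$ and $E^\top F=0$. The matrix $HF=H_L\beta'\otimes H_M\otimes e_1$, where $e_1$ is the first unit vector in $\R^T$, has only $LM$ nonzero rows. Let $P$ be the orthogonal projector onto the range of $A$, and define
\[
\Omega=\bigl(I-(E-F)P(E-F)^\top\bigr)H,\qquad\omega=\Omega^\top Eb,\qquad k=mLT .
\]
The first factor is a reflection, so $\Omega$ is orthogonal. The rows of $E$ and $F$ have Euclidean norm $\sqrt{M/n}$. Those of $HE$ and $HF$ have norm at most $L^{-1/2}$, by Lemma~\ref{lem:walsh}(i). Hence each entry of $\Omega-H$ has magnitude at most $4\sqrt{M/(Ln)}\le\eta/\sqrt n$. Put $\gamma=1/p-1/2$.

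\emph{Satisfiable formulas.} Let $v=Ax$ for a satisfying assignment $x$, and let $z=\Omega^\top E(b-v)$. Then $\norm{\Omega z}_0=k$ and $\omega-z=\Omega^\top Ev=HFv$. This vector has at most $LM$ nonzero entries and Euclidean norm at most $\sqrt M$. Therefore
\begin{equation}\label{eq:yes}
\sigma_p\le(LM)^\gamma\sqrt M .
\end{equation}

\emph{Unsatisfiable formulas.} Put $s=N/M^3$ and $s'=s+LM$. We claim that, with probability $1-o(1)$ as $M\to\infty$, every linear combination $\varphi$ of $s'$ columns of $H_N$ and every $x\in\R^m$ satisfy
\begin{equation}\label{eq:count}
\#\bigl\{\alpha\in[N]:\abs{\varphi_\alpha+(Ax-b)_{\tau(\alpha)}}>1/8\bigr\}\ge(m+\tfrac12)T .
\end{equation}
The left-hand side depends on $(\varphi,x)$ only through the set
\[
Z=\bigl\{(\alpha,i):\abs{\varphi_\alpha+(Ax-b)_i}>1/8\bigr\}.
\]
Since $A\one=\one$, applying \eqref{eq:robust} to $x+\varphi_\alpha\one$ shows that $Z$ contains at least $m+1$ pairs for each $\alpha$. If the values $\tau(\alpha)$ were independent and uniform, then by Hoeffding's inequality \eqref{eq:count} would fail for a fixed $Z$ with probability at most $\exp(-N/(2M^2))$. Conditioning on $\tau$ being balanced multiplies this bound by at most $(N+1)^M$, since the balanced histogram is the most likely one.

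Once the $s'$ columns are fixed, $Z$ is determined by the signs of $2MN$ affine functions of $s'+m$ real parameters. An arrangement of $h$ hyperplanes in $\R^d$ has at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d$ faces. So there are at most $N^{s'}(4MN+1)^{s'+m}$ sets $Z$, and the total failure probability is at most
\[
\exp\bigl(O(NM^{-3}\log M)-N/(2M^2)\bigr)=o(1).
\]

Assume now that \eqref{eq:count} holds, and let $z$ be feasible. Write $e=\omega-z=e'+e''$, where $e'$ keeps the $s$ entries of largest magnitude. The vector $v=-P(E-F)^\top He'$ lies in the range of $A$, and
\[
\Omega e'=Hg+Ev,\qquad\text{where }g=e'-HFv\text{ and }\norm g_0\le s' .
\]
For each $a\in[L]$, the $a$-th block of $Hg$ is a combination of $s'$ columns of $H_N$. Hence, for a suitable such combination $\varphi^{(a)}$,
\[
(\Omega e'-Eb)_{(a,\alpha)}=\beta_aT^{-1/2}\bigl(\varphi^{(a)}_\alpha+(v-b)_{\tau(\alpha)}\bigr).
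\]
By \eqref{eq:count}, at least $k+LT/2$ of these entries exceed $\frac18(LT)^{-1/2}$ in magnitude. Since $\Omega e''=Eb-\Omega e'-\Omega z$ and $\norm{\Omega z}_0\le k$, at least $LT/2$ entries of $\Omega e''$ do so as well. Thus $\norm{e''}_2\ge1/12$. On the other hand, $\norm{e''}_\infty\le s^{-1/p}\norm e_p$, which gives $\norm{e''}_2\le s^{-\gamma}\norm e_p$. We conclude that
\begin{equation}\label{eq:no}
\sigma_p\ge s^\gamma/12 .
\end{equation}

The ratio of \eqref{eq:no} to \eqref{eq:yes} is of order $M^{(C-5)\gamma-1/2}$, while $n$ is of order $M^{C+1}$. For $C$ and then $M$ large enough, the ratio exceeds $2n^{\gamma-\varepsilon}$. An algorithm with the stated factor would therefore decide satisfiability with bounded error. This gives $\NP\subseteq\textsf{BPP}$, and hence $\NP=\RP$.
\end{proof}

In the last proof the matrix is fixed, so the instance must be encoded in $\omega$ alone. We add a background signal whose coefficients are too small to be worth selecting. For $p\ne2$, it turns the $\ell_p$-error locally into a weighted Euclidean error.

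\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:walsh}]
We reduce from \textsc{Independent Set}. Let $G$ be a graph on $m$ vertices, with $m$ large, and let $1\le\ell<m$ be the required size. Let $N$ and $T$ be the smallest powers of $4$ with $N\ge m^2$ and $T\ge m^{120}$. Put $n=NT$ and $k=m-\ell$. We regard vectors as functions of $(x,y)\in[N]\times[T]$ and write $\norm u_{L^p}=(\E\abs u^p)^{1/p}$. A vector is feasible if it is a combination of $k$ characters $\chi(x)\chi'(y)$. Implied constants depend only on $p$.

Take characters $\chi_1,\dots,\chi_m$ of $x$ as in Lemma~\ref{lem:walsh}(ii), and set
\[
h_\Lambda=\sum_{i\in\Lambda}\chi_i\quad(\Lambda\subseteq[m]),\qquad W=\sum_{\{i,j\}\text{ edge of }G}\chi_i\chi_j .
\]
Then $\abs W\le m^2$ and $\E\,Wh_\Lambda^2=2e(\Lambda)$, where $e(\Lambda)$ is the number of edges inside $\Lambda$. Let $\beta(y)\in\{\pm1\}$ be a column of $\sqrt T\,K_T$, so that $\abs{\E\,\beta\chi'}=T^{-1/2}$ for every character $\chi'$. Define
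\[
\rho=1+\operatorname{sign}(p-2)\,m^{-10}W,\qquad\lambda=m^{-20},\qquad\omega=\rho(x)\beta(y)+\lambda h_{[m]}(x).
\]
For a function $u$ of $x$, put
\[
\Phi(u)=\tfrac12\E\bigl(\abs{\rho+\lambda u}^p+\abs{\rho-\lambda u}^p\bigr),\qquad\Psi(u)=\E\,(1+\kappa W)u^2,
\]
where $\kappa=\abs{p-2}m^{-10}$. We have $\rho^{p-2}=1+\kappa W+O(m^{-16})$. So if $\norm u_{L^2}\le m$ and $\norm u_\infty\le m^2$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Phi(u)=\E\rho^p+\tbinom p2\lambda^2\bigl(\Psi(u)+O(m^{-14})\bigr).
\end{equation}
\begin{enumerate}
\item Suppose $I$ is an independent set of size $\ell$. Then $z=\lambda h_{[m]\setminus I}$ is feasible. It satisfies $\E\abs{\omega-z}^p=\Phi(h_I)+O(T^{-1/2})$, and $\Psi(h_I)=\ell$.
\item Suppose no such set exists, and let $z$ be optimal. Since $\norm\omega_\infty\le2$, all coefficients of $z$ in the basis of characters have magnitude at most $4$. Write $z=\lambda g(x)+z'$, where $z'$ collects the terms with nonconstant $\chi'$, and put $u=h_{[m]}-g$. The conditional mean of $z'$, given $x$ and $\beta(y)$, is $O(mT^{-1/2})$. Conditional means do not increase $L^p$-norms, so
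\[
\E\abs{\omega-z}^p\ge\Phi(u)-O(mT^{-1/2}).
\]
Since $u$ involves at most $2m$ characters, $\norm u_\infty\le\sqrt{2m}\,\norm u_{L^2}$.

If $\norm u_{L^2}>m$, rescale $u$ to norm $m$. This does not increase the even convex function $\Phi$, and afterwards \eqref{eq:taylor} applies with $\Psi(u)\ge m^2/2\ge\ell+1$.

Otherwise, \eqref{eq:taylor} applies directly. Let $\Lambda$ be the set of $i$ for which $\chi_i$ does not occur in $g$. Then $\abs\Lambda\ge\ell$, so $e(\Lambda)\ge1$, and $u=h_\Lambda+v$ with $v$ orthogonal to $h_\Lambda$. Hence
\[
\Psi(u)\ge\ell+2\kappa+\tfrac12\norm v_{L^2}^2-2\kappa m^3\norm v_{L^2}\ge\ell+2\kappa-O(m^{-14}).
\]
\end{enumerate}
Now $mT^{-1/2}\le\lambda^2m^{-14}$, and $\kappa$ is of order $m^{-10}$. The optimal values of $\E\abs{\omega-z}^p$ in the two cases therefore lie on opposite sides of $\E\rho^p+\binom p2\lambda^2(\ell+\kappa)$, at an inverse polynomial distance from it. A rational approximation of this number thus separates them. All numerators and denominators in the instance are polynomially bounded, so the hardness holds in the strong sense.
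\end{proof}

\section{Conclusions}

Orthogonality of $\Omega$ makes the cosparse projection easy for $p=2$, but for no other $p$. By Corollary~\ref{cor}, no polynomial-time algorithm improves on the exponent of hard thresholding unless $\textsf{P}=\NP$. In particular, \eqref{prob} is \NP-hard for $0<p\le1$, which settles a question of \cite{TGP14}.

For operators with small entries, the picture is asymmetric. When $p>2$, a residual that is small in $\ell_p$ is also small in $\ell_2$ after normalization. Few of the large coefficients can then be misleading, and the uncertain ones can be replaced by a sparsified convex solution. When $p<2$, the optimal residual may consist of a few spikes that disturb most coefficients at once, and Theorem~\ref{thm:small} shows that such spikes can encode a satisfying assignment.

Several questions remain. We do not know whether the factors $\sqrt p$ and $\sqrt{\log n}$ in Theorem~\ref{thm:large}(a) are necessary, or whether the reduction in Theorem~\ref{thm:small} can be derandomized. That theorem also uses matrices close to $H_n$ rather than $H_n$ itself. The approximability of \eqref{prob} for the exact Walsh--Hadamard or Fourier matrix with $p<2$ is therefore still open.

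\end{document}
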